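# Random Codebooks for Quantized Inner Product Search: A Short Proof of the Concentration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main concentration theorem of Guo, Kumar, Choromanski and Simcha on quantization based inner product search. The codebook of each subspace is drawn independently at random. The subspace errors are then independent for any data, and an averaging argument finishes the proof. We obtain the stated bound with its original constant, using one set of codebooks for all error thresholds. No covering estimate is needed, and the martingale hypothesis can be dropped whenever a codebook has at least two codewords.

## 1 Introduction

In Maximum Inner Product Search (MIPS), one stores a finite database $X\subset\mathbb R^d$ and, given a query $q$, looks for the $x\in X$ with the largest $q^Tx$. Guo et al. [5] accelerate this search by cutting each database vector into $K$ blocks and replacing each block by one of $C$ codewords. Their main guarantee, Theorem 4.2 of [5], says that suitable codebooks give the inner product error a Gaussian tail, on a scale proportional to $C^{-K/d}$.

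The error is a sum of $K$ terms, one per block. When the codebooks are fixed and $x$ is random, these terms can be strongly dependent. The argument in [5] therefore assumes that they are martingale differences, and it bounds each of them by a covering argument.

Our proof fixes $q$ and $x$ and makes the codebooks random. Independence then holds by construction. Moreover, a codeword no longer has to be close to the block it represents: it is enough that the error is centered and typically small in the direction of $q$. A shifted grid achieves this for large $C$, and at most four Gaussian codewords achieve it for small $C$ (Sec. 3). The theorem (Sec. 4) follows by Fubini's theorem and Markov's inequality.

## 2 Related works

The only earlier argument for this theorem that we know of is the original one [5]. It covers the data in an $l$-dimensional ball of radius $\gamma$ by $C$ balls of radius $\gamma C^{-1/l}$, takes centroids, and applies Azuma's inequality under the martingale hypothesis. Such a cover need not exist (Sec. 6.3). The usual packing argument supplies radius $3\gamma C^{-1/l}$, which repairs the step but turns the constant $8$ of the theorem into $72$. The proof below avoids this step and keeps the $8$.

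Our ingredients are known. Rounding to a randomly shifted grid is subtractive dithering, analyzed by Schuchman [10]. Dithering has been applied to inner products by Ordentlich and Polyanskiy [9] and by Feng et al. [3].

With two codewords, our Gaussian quantizer is the sign-full estimator of Li [7], which also underlies the QJL transform of Zandieh, Daliri and Han [12]. We use the same parallel and orthogonal decomposition as [12], and the sub-Gaussian tails of this estimator are noted by Smola [11]. To avoid storing a norm, we lift the data to a sphere as in Bachrach et al. [1] and Neyshabur and Srebro [8]. Our replacement of the two signs by the vertices of a polygon resembles the randomly rotated simplex codes of Isik et al. [6].

RaBitQ [4] and TurboQuant [13] also obtain worst-case guarantees by randomizing the quantizer. They rotate the whole vector, whereas the theorem considered here prescribes the blocks and allows any number of codewords in each. Our contribution is to derive that theorem, for all block dimensions and codebook sizes, from a single moment bound.

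## 3 Quantization with random codebooks

As in the proof in [5], we take $d=Kl$, after padding if necessary. We write $x=[x^{(1)};\dots;x^{(K)}]$ with $x^{(k)}\in\mathbb R^l$, and split $q$ in the same way. Block $x^{(k)}$ is assigned a codeword $u_x^{(k)}$ from the $k$th codebook, and $q^Tx$ is estimated by
$$q^Tu_x=\sum_{k=1}^K q^{(k)T}u_x^{(k)}.$$

The following lemma is all that we need about one block.

**Lemma 3.1.** *Let $l\ge1$ and $C\ge2$ be integers, and let $B$ be the closed unit ball of $\mathbb R^l$. There is a random map $\varphi:B\to\mathbb R^l$, each realization of which takes at most $C$ values, such that for all $y\in B$ and $w\in\mathbb R^l$,*
$$\mathbb E\, e^{w^T(\varphi(y)-y)}\le \exp\Big(\frac\pi2\,C^{-2/l}\|w\|^2\Big).\tag{1}$$

We prove it in Sec. 3.1 for $C\ge 2^l$ and in Sec. 3.2 for $C<2^l$.

### 3.1 Large codebooks from a shifted grid

Suppose that $C\ge2^l$. Put $m=\lfloor C^{1/l}\rfloor\ge2$ and $h=2/(m-1)$, so that
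$$h\le \frac6{m+1}\le 6C^{-1/l}.$$
Draw $z$ uniformly from $[0,h)^l$ and round to the grid $z+h\mathbb Z^l$:
$$\varphi(y)_i=z_i+h\Big\lfloor \frac{y_i-z_i}{h}+\frac12\Big\rfloor .$$
As $y_i$ ranges over $[-1,1]$, the argument of the floor ranges over a closed interval of length $m-1$. So each coordinate takes at most $m$ values, and $\varphi$ takes at most $m^l\le C$.

For fixed $y$, the coordinates of $\varphi(y)-y$ are independent and uniform on $(-h/2,h/2]$. Since $\sinh(s)/s\le e^{s^2/6}$,
$$\mathbb E\,e^{w^T(\varphi(y)-y)}=\prod_{i=1}^l\frac{\sinh(hw_i/2)}{hw_i/2}\le e^{h^2\|w\|^2/24}\le\exp\Big(\frac32\,C^{-2/l}\|w\|^2\Big).$$
This implies (1).

### 3.2 Small codebooks from a Gaussian polygon

Suppose that $2\le C<2^l$, and put $n=\min(C,4)$. Then $l\ge2$ and $C^{2/l}\le n$. Let $v_1,\dots,v_n$ be equally spaced unit vectors in $\mathbb R^2$. For a standard Gaussian vector $N\in\mathbb R^2$, set $M=\max_j v_j^TN$ and $\mu=\mathbb EM$.

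The angle from $N$ to the nearest $v_j$ is uniform on $[-\pi/n,\pi/n]$ and independent of $\|N\|$. Hence
$$\mu=\sqrt{\frac\pi2}\cdot\frac n\pi\sin\frac\pi n,\qquad\text{and so}\qquad \mu^2\ge\frac n\pi\ge\frac{C^{2/l}}{\pi},\tag{2}$$
because $n\sin^2(\pi/n)$ equals $2,\ 9/4,\ 2$ for $n=2,3,4$. We also have
$$\mathbb E\,e^{\lambda(M-\mu)}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{3}$$
Indeed, (3) holds for every 1-Lipschitz function $M$ of a standard Gaussian vector, with $\mu=\mathbb EM$ [2, Theorem 5.5]. Sec. 6.2 also checks our case directly, by one integration by parts.

Draw an $(l+1)\times2$ matrix $G$ with independent standard Gaussian entries. The codewords are the $n$ vectors $Gv_j/\mu$ with their last coordinate deleted. Given $y\in B$, form the unit vector $\hat y=[y;\sqrt{1-\|y\|^2}]$. Let $\varphi(y)$ be the codeword whose index $J$ maximizes $\hat y^TGv_j$, taking the smallest index in a tie.

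To prove (1), put $N=G^T\hat y$, $P=I-\hat y\hat y^T$ and $\hat w=[w;0]/\mu$. Then $N$ is a standard Gaussian vector that determines $J$ and is independent of $PG$. Since $Gv_J=M\hat y+PGv_J$,
$$w^T(\varphi(y)-y)=\hat w^T(Gv_J-\mu\hat y)=(\hat w^T\hat y)(M-\mu)+\hat w^TPGv_J .$$
Given $N$, the last term is a centered Gaussian of variance $\|P\hat w\|^2$. Thus (3) gives
$$\mathbb E\,e^{w^T(\varphi(y)-y)}\le \exp\Big(\frac{(\hat w^T\hat y)^2+\|P\hat w\|^2}{2}\Big)=\exp\Big(\frac{\|w\|^2}{2\mu^2}\Big).$$
By (2), this implies (1), and Lemma 3.1 is proved. $\square$

## 4 Theoretical analysis

We now state the concentration bound, leaving its derivation from Lemma 3.1 to the appendix. The query $q$ follows a fixed distribution on a set $Q$, and $x$ is drawn from $X$ independently of $q$. Two definitions are taken from [5].

**Definition 4.1.** For $a,\epsilon>0$, the failure event $\mathcal F(a,\epsilon)$ occurs when $q^Tx\ge a$ and $|q^Tu_x-q^Tx|>\epsilon\, q^Tx$.

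**Definition 4.2.** A vector $v$ is *$\eta$-balanced* if $\|v^{(k)}\|^2\le(\frac1K+1-\eta)\|v\|^2$ for all $k$.

The *martingale hypothesis* of [5] is that the partial sums of the residuals $x^{(k)}-u_x^{(k)}$ form a martingale.

**Theorem 4.1.** *Let $X$ lie in the ball of radius $r$ about $p$, and suppose that $x-p$ is $\eta$-balanced for every $x\in X$, where $0<\eta<1$. Put $q_{max}=\max_k\max_{q\in Q}\|q^{(k)}\|$. For every $C\ge2$ there are $K$ codebooks of $C$ codewords each, with assignments of blocks to codewords, such that for all $a,\epsilon>0$,*
$$\mathbb P(\mathcal F(a,\epsilon))\le 2\exp\left(-\Big(\frac{a\epsilon}{r}\Big)^2\frac{C^{2K/d}}{8q_{max}^2\,(1+(1-\eta)K)}\right).\tag{4}$$
*For $C=1$, the same holds under the martingale hypothesis.*

Theorem 4.2 of [5] asserts (4) under the martingale hypothesis for every $C$, so it is contained in this statement. For $C=1$ the hypothesis cannot be omitted (Sec. 6.3).

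For $C\ge2$ the proof does not use the independence of $q$ and $x$. It therefore also applies when $x$ is the true maximizer of $q^Tx$, which is the case of most interest in MIPS.

Like the original, the theorem asserts that good codebooks exist for a given database and query distribution. Our codewords need not be cell means, and which random draws are good may depend on the query distribution. Neither this proof nor the original one analyzes the codebooks returned by $k$-Means.

## 5 Conclusion

Drawing the codebooks independently reduces the concentration theorem of [5] to a moment bound for one block. This removes the covering step and, except for one-codeword codebooks, the martingale hypothesis, at no cost in the constant.

## 6 Appendix

### 6.1 Proof of Theorem 4.1

We may assume that $r,q_{max}>0$, since otherwise the choice $u_x=p$ makes no error. Put
$$\gamma^2=\Big(\frac1K+1-\eta\Big)r^2,\qquad \sigma^2=4K\gamma^2q_{max}^2C^{-2/l},\qquad W=\frac{q^T(u_x-x)}{\sigma}.$$
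Balancedness gives $\|x^{(k)}-p^{(k)}\|\le\gamma$. On $\mathcal F(a,\epsilon)$ we have $|W|>a\epsilon/\sigma$, and the right side of (4) equals $2e^{-(a\epsilon/\sigma)^2/2}$. So it suffices to find codebooks with
$$\mathbb P(|W|>t)\le2e^{-t^2/2}\qquad\text{for all }t>0.\tag{5}$$

**At least two codewords.** Take independent copies $\varphi_1,\dots,\varphi_K$ of the map in Lemma 3.1, and set
$$u_x^{(k)}=p^{(k)}+\gamma\,\varphi_k\Big(\frac{x^{(k)}-p^{(k)}}{\gamma}\Big).$$
Each block uses at most $C$ codewords, and unused ones may be added to reach exactly $C$. For fixed $q$ and $x$, multiply the bounds (1) with $w=\lambda\gamma q^{(k)}/\sigma$ to get
$$\mathbb E_\varphi\, e^{\lambda W}\le e^{\pi\lambda^2/8}\qquad(\lambda\in\mathbb R).$$
Expanding at $\lambda=0$ gives $\mathbb E_\varphi W^2\le\pi/4$. The standard device of averaging over $\lambda\sim\mathcal N(0,1)$ gives $\mathbb E_\varphi e^{W^2/2}\le(1-\pi/4)^{-1/2}$. Hence the nonnegative variable $\Psi=e^{W^2/2}+W^2-1$ satisfies
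$$\mathbb E_\varphi\Psi\le(1-\pi/4)^{-1/2}+\pi/4-1<2.16+0.79-1<2 .$$

By Fubini's theorem, some realization of $\varphi_1,\dots,\varphi_K$ has $\mathbb E_{q,x}\Psi\le2$. Fix it. If $t\ge1$, then $|W|>t$ implies $\Psi\ge e^{t^2/2}$, and Markov's inequality gives (5). If $t<1$, the right side of (5) exceeds $1$.

**One codeword.** This degenerate case is the classical Azuma computation. Translate the first codeword, if necessary, so that the first residual has mean zero. By the martingale hypothesis all residuals then have mean zero. So each codeword is the mean of its block and lies within $\gamma$ of $p^{(k)}$.

For fixed $q$, the variable $W$ is therefore a sum of $K$ martingale differences, each bounded in absolute value by $2\gamma q_{max}/\sigma=K^{-1/2}$. By convexity, each has conditional moment generating function at most $\cosh(\lambda/\sqrt K)\le e^{\lambda^2/(2K)}$. Thus $\mathbb Ee^{\lambda W}\le e^{\lambda^2/2}$, and Markov's inequality with $\lambda=\pm t$ gives (5). $\square$

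### 6.2 A direct proof of inequality (3)

Take $v_1=(1,0)$. By symmetry we may condition on $v_1$ being the maximizer. So $M$ has density on $(0,\infty)$ proportional to $e^{-s^2/2}H(s)$, where $H(s)=\mathbb P(|N_2|\le s\tan(\pi/n))$ for $n=3,4$, and $H=1$ for $n=2$. The function $H$ is smooth, positive and concave.

Consequently, for each $\lambda$ the tilted density $\rho(s)\propto e^{\lambda s-s^2/2}H(s)$ has the form $e^{-V}$ with $V''\ge1$. If $b>0$ is its mean, then its variance is at most
$$\int_0^\infty(s-b)\big(V'(s)-V'(b)\big)\rho(s)\,ds=-\int_0^\infty(s-b)\rho'(s)\,ds=1-b\rho(0+)\le1 .$$
This variance is the second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda(M-\mu)}$. That function and its first derivative vanish at $0$, so (3) follows. $\square$

### 6.3 Two examples

These examples support remarks in Secs. 2 and 4 and are not part of the proof.

*The cover used in [5] need not exist.* Let $K=1$, $d=C=2$, $r=1$ and $\eta=0.9$, and let $X$ be the vertices of an equilateral triangle inscribed in the unit circle. A disc of radius $\gamma C^{-1/l}$ has diameter $\sqrt{2.2}<\sqrt3$, so it contains at most one vertex. Two such discs cannot cover $X$.

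*The case $C=1$ needs a hypothesis.* Let $d=K\ge2$, let $q=\mathbf 1$ be the all-ones vector, and let $x$ be uniform on $\{\mathbf 1,3\cdot\mathbf 1\}$. Take $p=2\cdot\mathbf 1$, $r=\sqrt K$, $\eta=1-1/K$, $a=K$ and $\epsilon=1/4$. Both points receive the same estimate, so $\mathbb P(\mathcal F(a,\epsilon))\ge1/2$. The right side of (4) is $2e^{-K/256}$, which tends to $0$.
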